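# The Minimax Price of Misspecification in Online KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** KL regularization, reinforcement learning, inherent Bellman error, minimax regret

## Abstract

We determine the cost of inherent Bellman error in online KL-regularized reinforcement learning (RL) with general function approximation. Let $\eta$ be the inverse temperature, $H$ the horizon, $d$ the eluder dimension and $\zeta$ the error. The answer is governed by $\kappa=\eta H\zeta\sqrt d$.

When $\kappa=O(1)$, an algorithm that does not know $\zeta$ matches the best policy of any finite class. Its total excess regret is polynomial in the problem parameters and independent of the number of episodes $T$. Against the optimal policy it loses at most $\eta H^2\zeta^2/2$ per episode, and we identify the exact minimax value of this loss. Once $\kappa$ exceeds a polylogarithmic threshold, the minimax loss jumps to $H\zeta\sqrt d$ up to logarithms, and the same algorithm attains it. For $p$-dimensional linear classes, we also show that the optimal coefficient of $\log T$ is $\Theta(\eta Hp)$.

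## 1 Introduction

In KL-regularized RL, the learner maximizes reward minus a penalty for departing from a reference policy. The penalty makes the objective strongly concave. When the value class is closed under Bellman backups, this gives regret logarithmic in $T$ (Zhao et al., 2025).

Closure is rarely exact. If each backup misses the class by $\zeta$, some loss persists in every episode. Without regularization, this loss is of order $H\zeta\sqrt d$ (Zanette et al., 2020). The factor $\sqrt d$ arises because an exploring learner must extrapolate from a slightly wrong model, and removing it takes exponentially many samples (Du et al., 2020; Lattimore et al., 2020).

Hong et al. (2026) began the study of the regularized case. For a known $\zeta$, they state a dimension-free loss of $\widetilde O(\eta H^3\zeta^2)$ per episode. They ask for the optimal horizon dependence, for matching lower bounds, and for guarantees in terms of on-policy error. We show that a dimension-free loss with polynomial overhead is impossible in general (Remark 5.6). The question is therefore when regularization removes the dimension factor, and what the loss is when it does. Our answer has four parts.

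- **An oracle inequality with leading constant one.** The regret against the best policy of a finite class $\Pi$ is $e^{O(\kappa)}\,\widetilde O(\eta\log|\Pi|+\eta H^2d\log N)$, where $N$ is the size of the value class. This bound does not depend on $T$, even logarithmically. The pointwise error $\zeta$ enters only through the exponent.
- **The exact price.** The minimax loss per episode is $\varphi(\eta H\zeta)/\eta$ for an explicit function $\varphi(y)\sim y^2/2$. Both the power $H^2$ and the constant are optimal.
- **A phase transition.** Above a polylogarithmic threshold in $\kappa$, the price is $\widetilde\Theta(H\zeta\sqrt d)$. Across the threshold it grows by a factor of about $d$. One algorithm attains both rates without knowing $\zeta$.
- **The optimal statistical term.** For linear classes, the only other term that grows with $T$ is $\Theta(\eta Hp\log T)$. This improves on earlier bounds even when $\zeta=0$.

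## 2 Related Work

**KL-regularized bandits and RL.** Zhao et al. (2025) prove logarithmic regret under exact Bellman completeness. For linear classes, their coefficient of $\log T$ is at least of order $\eta H^2p^2$, and it involves the covering number of a bonus class. Ji et al. (2026) give nearly matching bounds for multi-armed bandits. Wang et al. (2026) remove the eluder dimension for realizable contextual bandits, at the cost of a factor $e^{2\eta}$. Liu (2026) finds the optimal horizon dependence for tabular MDPs with a generative model, leaving exploration and function approximation open. The closest work is Hong et al. (2026).

**Misspecification in bandits and RL.** Takemura et al. (2021) and Vial et al. (2022) adapt to unknown misspecification in unregularized linear problems. Amortila et al. (2024) avoid amplification under coverability, with a $\sqrt T$ statistical term. Zhang et al. (2024) obtain constant regret in linear MDPs when the error is small relative to an action gap. We assume no gap, and the temperature $1/\eta$ sets the threshold instead. A gap lets a coarse model identify the optimal policy. A temperature does not, so our algorithm needs a second learning mechanism.

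**Techniques.** Our multilevel data sets descend from SupLinRel (Auer, 2002). Our Bellman-consistency scores follow GOLF (Jin et al., 2021) and its penalized form (Liu et al., 2023). The second mechanism combines defensive forecasting (Vovk et al., 2005), the Prod update (Cesa-Bianchi et al., 2007) and truncated importance weights (Munos et al., 2016). Its potential contains a quadratic-over-linear term familiar from proofs of Carleson embedding (Nazarov and Treil, 1996). Our amplification lower bound uses the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020).

## 3 Preliminaries

### 3.1 KL-Regularized RL

The learner faces an unknown episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$ and horizon $H$. Rewards may be random and satisfy $r_h\in[0,1/H]$. Put $B_h=(H-h+1)/H$. The reference policies $\pi_{\mathrm{ref},h}$ are known and have full support, and $\eta\ge1$. A policy may depend on the history of the current episode. Its value is
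$$
J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[r_h-\frac1\eta\log\frac{\pi_h(a_h\mid\text{history})}{\pi_{\mathrm{ref},h}(a_h\mid s_h)}\Big].
$$
For a Markov policy, $V_h^\pi$ is the corresponding value from step $h$ onward, and $Q_h^\pi(s,a)=\mathbb E[r_h+V^\pi_{h+1}(s_{h+1})\mid s,a]$. Define
$$
V_h(f;s)=\frac1\eta\log\mathbb E_{a\sim\pi_{\mathrm{ref},h}(\cdot\mid s)}e^{\eta f(s,a)},\qquad
(\mathcal T_hf)(s,a)=\mathbb E[r_h+V_{h+1}(f;s_{h+1})\mid s,a],
$$
with $V_{H+1}\equiv0$. The Gibbs policy of $f=(f_1,\dots,f_H)$ is $\pi_{f,h}\propto\pi_{\mathrm{ref},h}e^{\eta f_h}$. The optimal policy is $\pi^\star=\pi_{Q^\star}$, where $Q_h^\star=\mathcal T_hQ^\star_{h+1}$.

**Learning objective.** If $\pi_t$ is the policy followed in episode $t$, the regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\pi^\star)-J(\pi_t)\big).
$$

### 3.2 Misspecification

The learner is given classes $\mathcal R_h\subseteq[0,B_h]^{\mathcal S\times\mathcal A}$ of size at most $N$, with $\mathcal R_{H+1}=\{0\}$. It is also given a finite class $\Pi$ of Markov policies with bounded value functions. The two need not be related.

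**Assumption 3.1 (Inherent Bellman error).** For every $h$ and $f'\in\mathcal R_{h+1}$, there is $g_h[f']\in\mathcal R_h$ with $\|g_h[f']-\mathcal T_hf'\|_\infty\le\zeta$.

At $\zeta=0$ this is Bellman completeness. Hong et al. (2026) impose the same inequality on the bonus-augmented continuations that their algorithm generates. We impose it on members of the class.

The price of misspecification is expressed through
$$
\varphi(y)=\max_{0\le u\le1}\big\{\log(1-u+ue^{2y})-2uy\big\},\qquad y\ge0 .
$$
This function is nondecreasing and $2$-Lipschitz. The choice $u=1/2$ and Hoeffding's lemma give $\log\cosh y\le\varphi(y)\le y^2/2$.

**Remark 3.2 (Units).** Hong et al. take $r_h\in[0,1]$. Dividing their rewards by $H$ maps $(\eta,\zeta,\mathrm{Reg})$ to $(\eta H,\zeta/H,\mathrm{Reg}/H)$. Hence $\kappa$ and the price $\varphi(\eta H\zeta)/\eta$ have the same form in both conventions. Our term $\eta Hp\log T$ reads $\eta H^3p\log T$ in theirs.

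## 4 Algorithms

Regression has one job in our algorithm: to locate $Q^\star$ to within about $(1+\kappa)/\eta$. Its output is a floor for the learner's value forecasts. Above the floor, the forecasts are set by testing them against the policies in $\Pi$.

**Definition 4.1 (Uncertainty and eluder dimension).** For a data set $\mathcal D$, let $\|f\|_{\mathcal D}^2$ be the sum of $f(s,a)^2$ over its state–action pairs. Set
$$
U_h(s,a;\mathcal D)=\max_{f,g\in\mathcal R_h}\frac{|f(s,a)-g(s,a)|}{\sqrt{1+\|f-g\|_{\mathcal D}^2}},\qquad
d(\mathcal R_h,n)=\sup\sum_{i=1}^nU_h\big(s_i,a_i;\{(s_l,a_l)\}_{l<i}\big)^2,
$$
where the supremum is over all sequences of $n$ pairs.

This is the variant of the eluder dimension (Russo and Van Roy, 2013) used by Zhao et al. and Hong et al., with their parameter $\lambda$ set to $1$. Fix
$$
\theta=\frac1{\eta H},\qquad M=1+\lceil\log_4(\eta H)\rceil,\qquad \Lambda\ge8+\log(MHN^2),\qquad \gamma_m=\frac{2^m\theta}{\sqrt\Lambda}\quad(0\le m<M).
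$$
Then choose $d\ge1$ such that
$$
d\ge\max_h d\big(\mathcal R_h,\lceil d/\gamma_0^2\rceil\big),\tag{1}
$$
and put
$$
\Gamma=MH^2d\Lambda,\qquad\kappa=\eta H\zeta\sqrt d .
$$
Such a $d$ exists because $d(\mathcal R_h,n)$ grows at most logarithmically in $n$ (Lemma B.8). None of these quantities depends on $T$. The algorithm does not use $\zeta$ or $\kappa$.

### 4.1 The floor: KL-Floor

The learner keeps a data set $\mathcal D_{h,m}$ of transitions for each stage $h$ and level $m$. A transition is stored at level $m$ only if its uncertainty there exceeds $\gamma_m$.

**Algorithm 1: KL-Floor.** The input is a slack $\varepsilon\ge0$. Set $c_{H+1}(0)=0$. For $h=H,\dots,1$:

1. For all $m$ and $f'\in\mathcal R_{h+1}$, fit
$$\hat g_{h,m}[f']\in\arg\min_{g\in\mathcal R_h}\sum_{(s,a,r,s')\in\mathcal D_{h,m}}\big(g(s,a)-r-V_{h+1}(f';s')\big)^2 .$$
2. Score each pair by $\sigma_h(f,f')=\max_m\big[\gamma_m\|f-\hat g_{h,m}[f']\|_{\mathcal D_{h,m}}-4^m\theta\big]_+$.
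3. Penalize each $f\in\mathcal R_h$ by $c_h(f)=\varepsilon+\min_{f'\in\mathcal R_{h+1}}\{\sigma_h(f,f')+c_{h+1}(f')\}$.
4. Output $\widetilde Q_h(s,a)=\max_{f\in\mathcal R_h}\{f(s,a)-c_h(f)\}$.

### 4.2 The policy: KL-Forecast

Let $Y_h=r_1+\dots+r_{h-1}$. At step $h$, the learner forecasts the total return under each action $a$ by a number $q_h(a)\in[\ell_h(a),1]$, where
$$
\ell_h(a)=\max\{0,\;Y_h+\widetilde Q_h(s_h,a)\}\le1 .
$$
It plays the Gibbs policy of $q_h$. We write $v_h$ for the soft value of $q_h$, and set $v_{H+1}=Y_{H+1}$. A population of bettors wagers on the residuals
$$
\delta_h=v_{h+1}-q_h(a_h).
$$

There is a *policy bettor* $i=(\pi^i,j)$ for each $\pi^i\in\Pi$ and $1\le j\le\lceil\eta\rceil+1$. It has clipping level $L_i=e^j$ and starts every episode with importance weight $z_{i,0}=1$. There is also one *null bettor*, with $\pi^i=\pi_{\mathrm{ref}}$, $L_i=e$ and $z_{i,0}=0$. Define
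$$
\alpha_i=\frac1{4\eta L_i},\qquad\mu_i=\frac1{80\eta L_i},\qquad b_i(z,q)=(z-1)-\alpha_i\frac{(z-1)^2}{(2-q)^2}.
$$

Suppose bettor $i$ holds wealth $W_i$ when $s_h$ is revealed. A candidate value $v$ for $v_h$ would settle its previous bet and leave it with
$$
W_i(v)=W_i\cdot\big(1+\mu_ib_{i,h-1}\,(v-q_{h-1}(a_{h-1}))\big).
$$
At $h=1$ we set $W_i(v)=W_i$. Given a candidate forecast $q$ for action $a$, its new importance weight and the total stake would be
$$
z_i(a,q,v)=\min\Big\{L_i,\;z_{i,h-1}\frac{\pi^i_h(a\mid s_h)}{\pi_{\mathrm{ref},h}(a\mid s_h)}e^{\eta(v-q)}\Big\},\qquad
F_a(q,v)=\sum_iW_i(v)\,\mu_i\,b_i\big(z_i(a,q,v),q\big).
$$
The learner chooses $(q_h,v_h)$ so that
$$
v_h=V_h(q_h;s_h),\qquad F_a(q_h(a),v_h)\,(y-q_h(a))\le0\quad\text{for all }a\text{ and all }y\in[\ell_h(a),1].\tag{2}
$$
A solution exists by Lemma B.1. Under (2), the bettors as a group can gain only when the next value falls below the floor.

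**Algorithm 2: KL-Forecast.** Start with empty data sets. Give the null bettor wealth $1/2$, and split another $1/2$ equally among the policy bettors. In episode $t=1,2,\dots$:

1. Let $Z_t=\sum_iW_i$. Run KL-Floor with slack $\varepsilon_t=(\theta/\Gamma)\max_{t'\le t}\log Z_{t'}$.
2. For $h=1,\dots,H$:
   - Observe $s_h$, solve (2), and set $W_i\leftarrow W_i(v_h)$.
   - Draw $a_h$ with probabilities $\pi_{\mathrm{ref},h}(a\mid s_h)e^{\eta(q_h(a)-v_h)}$, and observe $r_h$.
   - Set $z_{i,h}=z_i(a_h,q_h(a_h),v_h)$ and $b_{i,h}=b_i(z_{i,h},q_h(a_h))$.
3. Settle the last bets by $W_i\leftarrow W_i(v_{H+1})$.
4. For all $h,m$ with $U_h(s_h,a_h;\mathcal D_{h,m})>\gamma_m$, add $(s_h,a_h,r_h,s_{h+1})$ to $\mathcal D_{h,m}$.

Given the earlier episodes, step 2 defines a history-dependent policy $\pi_t$.

**Remark 4.2 (Unknown misspecification).** If the floor is too high, the bettors' total wealth grows, and step 1 then lowers the floor. This feedback replaces knowledge of $\zeta$.

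## 5 Analysis

Throughout, $C$ and $c$ denote positive universal constants. Full proofs are in Appendix B.

### 5.1 Upper Bounds

**Theorem 5.1 (Oracle inequality under inherent Bellman error).** Let Assumption 3.1 hold and let $x\ge0$. With probability at least $1-4e^{-x}$, Algorithm 2 satisfies, for all $T$ simultaneously,
$$
\mathrm{Reg}(T)\le T\min_{\pi\in\Pi}\big(J(\pi^\star)-J(\pi)\big)+C\,e^{13\kappa+4x/\Lambda}\,\eta\,\big(\log|\Pi|+\Gamma\big),\tag{3}
$$
$$
\mathrm{Reg}(T)\le C\,(1+\kappa+x/\Lambda)\,\big(T/\eta+\eta\Gamma\big).\tag{4}
$$
With $x=0$, both right-hand sides also bound $\mathbb E\,\mathrm{Reg}(T)$.

For a target confidence level, choosing $\Lambda\ge x$ makes the dependence on $x$ polynomial. For $\kappa\ge1$ and $T\ge\eta^2\Gamma$, bound (4) gives expected regret $O(H\zeta\sqrt d\,T)$.

**Proof sketch.** Suppose the floor lies at most $\omega$ below $Q^\star$. Then a comparator's importance weights can be clipped at $e^{\eta\omega+1}$ without loss, because the KL penalty outweighs any reward carried by the clipped mass. A convex potential also charges the second-order cost of the bets to the KL penalty, with no factor of $H$. So whenever a comparator beats the learner, its bettor's log-wealth grows in proportion.

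It remains to bound the total wealth. Once the slack exceeds the amplified error $\zeta\sqrt d$ and the noise scale $\theta$, total wealth can grow in expectation only on stored transitions. These are finitely many. Hence the slack stops growing, with $\omega=O((1+\kappa)/\eta)$. The amplified error thus affects the clipping level, but not the loss per episode.

For $f=(f_1,\dots,f_H)$, let $\mathcal E_f=\sum_h(\mathcal T_hf_{h+1}-f_h)(s_h,a_h)$ be its total Bellman error along a trajectory.

**Corollary 5.2 (The price of misspecification).** Let $\Pi$ consist of the Gibbs policies of $\mathcal R_1\times\dots\times\mathcal R_H$. Then $\mathbb E\,\mathrm{Reg}(T)\le T\,\mathrm{err}+Ce^{13\kappa}\eta\Gamma$, where the on-policy error satisfies
$$
\mathrm{err}:=\min_f\frac1\eta\log\mathbb E^{\pi_f}\exp\!\big(\eta(\mathcal E_f-\mathbb E^{\pi_f}\mathcal E_f)\big)\;\le\;\frac{\varphi(\eta H\zeta)}\eta\;\le\;\frac{\eta H^2\zeta^2}2 .
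$$

**Corollary 5.3 (Linear classes).** Let each $\mathcal R_h$, possibly infinite, lie in a vector space of dimension $p$, and let Assumption 3.1 hold. Put $\iota=\log(2\eta Hp)$ and suppose $\eta H\zeta\sqrt{p\iota}\le1$. Then Algorithm 2, run on suitable nets, satisfies
$$
\mathbb E\,\mathrm{Reg}(T)\le T\,\frac{\varphi(\eta H\zeta)}\eta+C\eta Hp\log T+C\eta H^2p^2\iota^3 .
$$

### 5.2 Lower Bounds

**Theorem 5.4.** Fix any algorithm, any $\eta\ge1$, and any $H$ and $T$. Each of the following holds for some MDP and classes satisfying Assumption 3.1.

**(a)** If $H\zeta\le1/2$, then with classes of size one,
$$\mathbb E\,\mathrm{Reg}(T)\ge T\,\frac{\varphi(\eta H\zeta)}{\eta}-1 .$$

**(b)** If $4\log^{3/2}(8T)\le\eta H\zeta\sqrt p\le\eta\sqrt{\log(8T)}$, then with classes of dimension at most $p+1$ and size at most $(8T)^H$,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac3{16}\,TH\zeta\sqrt{\frac p{\log(8T)}} .$$

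**(c)** If $H\ge2$ and $p\ge8$, then with $\zeta=0$ and classes of dimension at most $p$,
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\eta Hp\,\log\Big(1+\frac T{\eta^2Hp}\Big).$$

**Proof sketch.** In (a) and (b), the first action fixes the reward of every step, so the errors add up over the horizon. Part (a) makes the errors random. Part (b) uses them to hide one good action. Part (c) spreads order $Hp$ two-action problems over the stages, which extends the bandit bound of Ji et al. (2026).

**Remark 5.5 (Tightness).** By (a), the coefficient $\varphi(\eta H\zeta)/\eta$ in Corollaries 5.2 and 5.3 is exactly optimal. By (c), the coefficient of $\log T$ in Corollary 5.3 is optimal up to a constant. By (b) and Lemma B.8, bound (4) is optimal up to logarithms in the range of (b) when $T\ge\eta^2\Gamma$. In particular, $e^{13\kappa}$ in (3) cannot be replaced by a polynomial.

**Remark 5.6 (Relation to Hong et al.).** In (b), take $H=1$, $p=\lceil\sqrt T\rceil$, $\zeta=\sqrt{\log(8T)/p}$ and $\eta=4\log(8T)$. Every algorithm then has regret at least $3T/16$ on some instance. The bandit theorem of Hong et al. (2026) would give $\widetilde O(\sqrt T)$, so it cannot hold as stated.

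The gap is in the width-sum lemma, which their RL analysis also uses. The widths there are taken over a ball of squared radius $\lambda\gtrsim T\zeta^2$. The eluder argument then bounds the sum of their squares by order $\lambda d$, rather than $d$.

## 6 Conclusion

KL regularization removes the amplification of Bellman error when the amplified error $H\zeta\sqrt d$ is below the temperature $1/\eta$. Up to logarithms, this condition is also necessary. Below the threshold, the learner pays only the suboptimality of its best policy, plus a bounded polynomial term.

The results are statistical. Algorithm 2 enumerates its classes, and an oracle-efficient version is open. We do not claim that the additive term $\eta\Gamma$ is optimal. We also locate the transition only up to logarithmic factors, and we assume bounded rewards.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
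- Amortila, Cao, Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. Machine Learning.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli.
- Hong, Wang, Gu, Wang (2026). Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053.
- Ji, Zhao, Zhao, Di, Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
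- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Liu, A. (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- Liu, Z., et al. (2023). Maximize to explore: one objective function fusing estimation, planning, and exploration. NeurIPS.
- Munos, Stepleton, Harutyunyan, Bellemare (2016). Safe and efficient off-policy reinforcement learning. NeurIPS.
- Nazarov, Treil (1996). The hunt for a Bellman function. Algebra i Analiz.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Takemura et al. (2021). A parameter-free algorithm for misspecified linear contextual bandits. AISTATS.
- Vial, Parulekar, Shakkottai, Srikant (2022). Improved algorithms for misspecified linear Markov decision processes. AISTATS.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
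- Wang, Hong, Wang (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Zanette, Lazaric, Kochenderfer, Brunskill (2020). Learning near optimal policies with low inherent Bellman error. ICML.
- Zhang, Fan, He, Gu (2024). Achieving constant regret in linear Markov decision processes. NeurIPS.
- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. ICML.

## A Notation

| Symbol | Meaning |
|---|---|
| $\theta,\ \kappa,\ \Gamma$ | $1/(\eta H)$, $\ \eta H\zeta\sqrt d$, $\ MH^2d\Lambda$ |
| $\gamma_m,\ \mathcal D_{h,m}$ | Threshold and data set at level $m$ |
| $\varepsilon_t,\ \widetilde Q_h,\ \ell_h$ | Slack, output of KL-Floor, floor |
| $Y_h,\ q_h,\ v_h,\ \delta_h$ | Past reward, forecast, soft value, residual |
| $z_{i,h},\ b_{i,h},\ W_i$ | Importance weight, bet and wealth of bettor $i$ |
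| $Z_t$ | Total wealth at the start of episode $t$ |
| $\mathbb E_t$ | Expectation given the episodes before $t$ |

## B Proofs

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. Fix $x\ge0$ and put
$$
k=4+4\kappa+x/\Lambda .
$$

### B.1 The Forecaster

We drop the index $i$ when the bettor is fixed. For $z\in[0,L]$ and $q\in[0,1]$, the bet $b(z,q)$ equals $z-1$ times a factor in $[\tfrac34,\,1+\tfrac1{4e}]$. This factor is at most $1$ when $z\ge1$. Hence
$$
|b|\le L,\qquad|\mu b|\le\frac1{80\eta},\qquad 2\mu b^2\le\frac\alpha8(z-1)^2 .\tag{5}
$$
Since $|\delta_h|\le1$, all wealths stay positive.

**Lemma B.1.** System (2) has a solution with $v_h\in[0,1]$ and $q_h(a)\in[\ell_h(a),1]$.

*Proof.* The function $b(z,q)$ is strictly increasing in $z\in[0,L]$. It is nonincreasing in $q$, and strictly decreasing when $z\ne1$. The map $q\mapsto z_i(a,q,v)$ is strictly decreasing, except where it is constant at $0$ or $L_i$. So $F_a(q,v)$ is strictly decreasing in $q$. It is also jointly continuous.

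For each $v\in[0,1]$, the inequality in (2) therefore has a unique solution $q(a;v)\in[\ell_h(a),1]$. This solution has a closed graph, so it is continuous in $v$. The continuous map $v\mapsto V_h(q(\cdot;v);s_h)$ sends $[0,1]$ into itself. Take its smallest fixed point. ∎

Call a policy bettor $(\pi,j)$ *valid* in episode $t$ if either $j-1\ge\eta$, or $Q_h^\star\le\widetilde Q_h+(j-1)/\eta$ everywhere for all $h$. The null bettor is always valid. Validity is determined before the episode starts. Define
$$
\Delta_t=\begin{cases}J(\pi)-J(\pi_t)&\text{for a policy bettor }(\pi,j),\\ \mathbb E_t[v_1]-J(\pi_t)-1/\eta&\text{for the null bettor.}\end{cases}
$$

**Lemma B.2 (One episode).** If the bettor is valid in episode $t$, then
$$
\Delta_t\le\mathbb E_t\sum_{h=1}^H\big(b_h\delta_h-2\mu b_h^2\delta_h^2\big).
$$

*Proof.* Let $\psi(z)=z\log z-z+1$. For $z\ge0$ and $q\in[0,1]$, put
$$
\Psi(z,q)=\alpha\max_{y\le L}\{2y(z-1)-y^2(2-q)\},\qquad\Phi(z,A,q)=zA-\frac{\psi(z)}\eta+\Psi(z,q).
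$$
As a maximum of affine functions, $\Psi$ is jointly convex. It is nondecreasing in $q$, and its slope in $z$ is at most $2\alpha L=1/(2\eta)$. For $z\le L$ it equals $\alpha(z-1)^2/(2-q)$.

Let $\pi$ be the bettor's policy, and define
$$
A_h=Y_h+V_h^\pi(s_h)-v_h,\qquad G_h(a)=Y_h+Q_h^\pi(s_h,a)-q_h(a).
$$
Then $A_{H+1}=0$. We follow $\Phi$ through one step.

*Step 1: the action.* Condition on the history up to $s_h$. Let $\mathbb E_a$ be the expectation over the learner's action, and let $\rho(a)$ be the ratio of $\pi_h(a\mid s_h)$ to the learner's probability of $a$. Then $\log(\pi_h/\pi_{\mathrm{ref},h})=\log\rho+\eta(q_h-v_h)$, which gives
$$
A_h=\mathbb E_a\big[\rho G_h-\eta^{-1}\rho\log\rho\big].
$$
Write $z=z_{h-1}$. Since $\mathbb E_a\rho=1$, we have $\mathbb E_a\psi(z\rho)=\psi(z)+z\,\mathbb E_a[\rho\log\rho]$. Therefore
$$
zA_h-\psi(z)/\eta=\mathbb E_a\big[z\rho G_h-\psi(z\rho)/\eta\big].
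$$
The quantity $\eta(\mathbb E_aq_h-v_h)$ is a KL divergence, so it is nonnegative. Jensen's inequality and monotonicity in $q$ then give $\Psi(z,v_h)\le\mathbb E_a\Psi(z\rho,q_h)$. Thus
$$
\Phi(z_{h-1},A_h,v_h)\le\mathbb E_a\,\Phi\big(z_{h-1}\rho(a),G_h(a),q_h(a)\big).
$$

*Step 2: clipping.* For a valid policy bettor, $G_h(a)\le(j-1)/\eta$. If $j-1\ge\eta$, this holds because $G_h\le1$. Otherwise it follows from $Q_h^\pi\le Q_h^\star$ and $q_h\ge Y_h+\widetilde Q_h$.

On $z\ge L=e^j$, the slope of $z\mapsto\Phi(z,G_h(a),q_h(a))$ is therefore at most
$$
\frac{j-1}\eta-\frac j\eta+\frac1{2\eta}<0 .
$$
So replacing $z_{h-1}\rho(a_h)$ by $z_h=\min\{L,z_{h-1}\rho(a_h)\}$ cannot decrease $\Phi$. The null bettor has $z_h\equiv0$ and is never clipped.

*Step 3: the transition.* Condition also on $a_h$, and write $q=q_h(a_h)$. Then $G_h(a_h)=\mathbb E[A_{h+1}+\delta_h]$. Moreover,
$$
\frac1{2-v_{h+1}}=\frac1{2-q}+\frac{\delta_h}{(2-q)^2}+\frac{\delta_h^2}{(2-q)^2(2-v_{h+1})},
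$$
and the last term is at least $\delta_h^2/8$. Multiply by $\alpha(z_h-1)^2$, and use (5) and the definition of $b_h$. This gives
$$
\Phi(z_h,G_h(a_h),q)\le\mathbb E\big[\Phi(z_h,A_{h+1},v_{h+1})+\delta_h+b_h\delta_h-2\mu b_h^2\delta_h^2\big].
$$

*Step 4: summation.* The learner's log-ratio penalty at step $h$ is $q_h(a_h)-v_h$. Hence $\mathbb E_t\sum_h\delta_h=J(\pi_t)-\mathbb E_tv_1$, and Steps 1–3 yield
$$
\mathbb E_t\big[\Phi(z_0,A_1,v_1)-\Phi(z_H,0,v_{H+1})+v_1\big]-J(\pi_t)\le\mathbb E_t\sum_h\big(b_h\delta_h-2\mu b_h^2\delta_h^2\big).
$$
For a policy bettor, $\Phi(1,A_1,v_1)+v_1=V_1^\pi(s_1)$. Also $\psi(z)\ge(z-1)^2/(2L)$ on $[0,L]$, so $\Phi(z_H,0,v_{H+1})\le0$. For the null bettor, the two values of $\Phi$ differ by at most $\alpha\le1/\eta$. In both cases the left side is at least $\Delta_t$. ∎

**Lemma B.3 (Regret and wealth).** Fix a bettor with initial wealth $w$. With probability at least $1-e^{-x}$, the following holds for every $T$ such that the bettor is valid in episodes $1,\dots,T$:
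$$
\sum_{t\le T}\Delta_t\le\frac1\mu\Big(\log\frac{Z_{T+1}}w+2Hx\Big).
$$

*Proof.* In episode $t$, let $S_t=\sum_hb_h^2\delta_h^2$ and $X_t=\sum_hb_h\delta_h-\mu S_t$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and the bettor's wealth is at most the total. Hence
$$
\mu\sum_{t\le T}X_t\le\log(Z_{T+1}/w).
$$

By (5) and Cauchy–Schwarz, $|X_t|\le2HL$ and $X_t^2\le2HS_t$. Put $\nu=\mu/(2H)$, so that $|\nu X_t|\le1$. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, Lemma B.2 gives, in a valid episode,
$$
\mathbb E_te^{-\nu X_t}\le\exp\big(-\nu\,\mathbb E_t[X_t-\mu S_t]\big)\le e^{-\nu\Delta_t}.
$$
Apply Ville's inequality to the product of $e^{\nu(\Delta_t-X_t)}$ over the valid episodes. ∎

### B.2 The Floor

**Lemma B.4 (Confidence).** At all times, $|\mathcal D_{h,m}|\le d/\gamma_m^2$. With probability at least $1-e^{-x}$, in all episodes and for all $h,m,f'$,
$$
\gamma_m\big\|\hat g_{h,m}[f']-g_h[f']\big\|_{\mathcal D_{h,m}}\le\theta\,\big(4^m+1+3\kappa+x/\Lambda\big).\tag{6}
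$$

*Proof.* Each stored point has uncertainty above $\gamma_m$ relative to its predecessors. So a data set of size $n\ge1$ satisfies $n\gamma_m^2<d(\mathcal R_h,n)$. By (1), the size never reaches $\lceil d/\gamma_0^2\rceil$. It follows that $n\gamma_m^2\le d$.

Fix $h,m,f'$ and $g\in\mathcal R_h$, and let $u=g-g_h[f']$. Let $\xi$ be a label $r+V_{h+1}(f';s')$ minus its conditional mean. Labels lie in $[0,1]$, and whether a transition is stored is determined before its label is drawn. By Hoeffding's lemma, $\exp\sum_{\mathcal D_{h,m}}(\xi u-u^2/8)$ is a supermartingale. There are at most $MHN^2\le e^\Lambda$ choices of $(h,m,f',g)$. So with probability at least $1-e^{-x}$,
$$
\textstyle\sum\xi u\le\|u\|^2/8+\Lambda+x
$$
for all choices and at all times.

Now take $g=\hat g_{h,m}[f']$ and $n=|\mathcal D_{h,m}|$. Optimality of least squares gives
$$
\textstyle\|u\|^2\le2\sum\xi u+2\zeta\sum|u|\le\tfrac12\|u\|^2+2(\Lambda+x)+4n\zeta^2 .
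$$
Hence $\gamma_m\|u\|\le2\cdot2^m\theta\sqrt{1+x/\Lambda}+3\zeta\sqrt d$. To finish, use $2ab\le a^2+b^2$ and $\zeta\sqrt d=\kappa\theta$. ∎

For a visited pair, let $m_{t,h}$ be the least $m$ with $U_h(s_h,a_h;\mathcal D_{h,m})\le\gamma_m$. If there is none, let $m_{t,h}=M$.

**Lemma B.5 (Two properties of the floor).** Suppose (6) holds at the start of episode $t$.

1. For all $h$, $\;Q_h^\star\le\widetilde Q_h+H(\varepsilon_t+k\theta)$ everywhere.
2. If $\varepsilon_t\ge k\theta$, then, conditionally on the history up to $a_h$,
$$\ell_h(a_h)-\mathbb E[v_{h+1}]\le3(4^{m_{t,h}}-1)\,\theta .$$

*Proof.* Define $f^\circ_{H+1}=0$ and $f_h^\circ=g_h[f^\circ_{h+1}]$. Since $\mathcal T_h$ is nonexpansive, $Q_h^\star\le f_h^\circ+H\zeta$. By (6), $\sigma_h(f_h^\circ,f^\circ_{h+1})\le\theta(1+3\kappa+x/\Lambda)$. Therefore
$$
c_h(f_h^\circ)\le H\varepsilon_t+H\theta(1+3\kappa+x/\Lambda).
$$
Together with $\zeta\le\kappa\theta$, this proves the first claim.

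For the second claim, write $m=m_{t,h}$. If $m=M$, the right side is at least $1$. If $\ell_h(a_h)=0$, the left side is nonpositive. So assume neither holds.

Let $f$ attain the maximum in $\widetilde Q_h(s_h,a_h)$, and let $f'$ attain the minimum in $c_h(f)$. Write $\hat g=\hat g_{h,m}[f']$. At $(s_h,a_h)$, the definition of $U_h$ gives
$$
\begin{aligned}
f-\mathcal T_hf'&\le\zeta+\gamma_m\big(1+\|f-\hat g\|_{\mathcal D_{h,m}}+\|\hat g-g_h[f']\|_{\mathcal D_{h,m}}\big)\\
&\le\kappa\theta+4^m\theta+\big(\sigma_h(f,f')+4^m\theta\big)+\theta\big(4^m+1+3\kappa+x/\Lambda\big)\\
&=\sigma_h(f,f')+k\theta+3(4^m-1)\theta .
\end{aligned}
$$
Since $\varepsilon_t\ge k\theta$, it follows that
$$
\ell_h(a_h)\le Y_h+(\mathcal T_hf')(s_h,a_h)-c_{h+1}(f')+3(4^m-1)\theta .
$$

The next forecast respects its own floor, so
$$
v_{h+1}\ge Y_{h+1}+V_{h+1}(f';s_{h+1})-c_{h+1}(f').
$$
This also holds, with equality, when $h=H$. Take conditional expectations and subtract. ∎

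**Lemma B.6 (Total wealth).** With probability at least $1-2e^{-x}$, inequality (6) always holds and $\log Z_t\le2k\Gamma$ for all $t$.

*Proof.* Settling the bets of step $h$ multiplies the total wealth by $1+\bar b\,\delta_h$. Here $\bar b$ is $F_{a_h}(q_h(a_h),v_h)$ divided by the current total. It is determined once $a_h$ is drawn, and $|\bar b|\le1/(80\eta)$ by (5).

By (2), if $\bar b>0$ then $q_h(a_h)=1$, so $\delta_h\le0$. If $\bar b<0$ then $q_h(a_h)=\ell_h(a_h)$. Hence, in an episode where (6) holds and $\varepsilon_t\ge k\theta$, Lemma B.5 gives
$$
\mathbb E[1+\bar b\,\delta_h]\le e^{\lambda_{t,h}},\qquad\lambda_{t,h}:=\frac{3(4^{m_{t,h}}-1)\theta}{80\eta}.
$$
The product of $(1+\bar b\,\delta_h)e^{-\lambda_{t,h}}$ over the steps of such episodes is thus a nonnegative supermartingale. With probability at least $1-e^{-x}$, it never exceeds $e^x$. We work on this event and on that of Lemma B.4.

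A step with $m_{t,h}=m\ge1$ is stored at level $m-1$. At each stage there are at most $d/\gamma_{m-1}^2=4^{1-m}d\Lambda/\theta^2$ such steps. Therefore
$$
\sum_{t,h}\lambda_{t,h}\le HM\cdot\frac{12\,d\Lambda}{80\,\eta\theta}\le\frac\Gamma2 .
$$

Let $\tau$ be the first episode with $\log Z_\tau\ge k\Gamma$. If there is none, we are done. We have $Z_1=1$, and one episode adds at most $H/80\le\Gamma/2$ to $\log Z$. So $\log Z_\tau\le k\Gamma+\Gamma/2$. For $t\ge\tau$ we have $\varepsilon_t\ge k\theta$, and hence
$$
\log Z_t\le k\Gamma+\Gamma+x\le2k\Gamma .
$$
The last step uses $\Gamma\ge\Lambda$. ∎

### B.3 Upper Bounds

**Proof of Theorem 5.1.** On the event of Lemma B.6, $\varepsilon_t\le2k\theta$ for all $t$. Lemma B.5 then gives
$$
Q_h^\star\le\widetilde Q_h+3k/\eta\quad\text{in every episode.}\tag{7}
$$

Let $\pi$ be a best policy in $\Pi$, and let $j=1+\min\{\lceil3k\rceil,\lceil\eta\rceil\}$. By (7), the bettor $(\pi,j)$ is always valid. Its initial wealth is at least $1/(6\eta|\Pi|)$. Note that $\log(6\eta)\le2M\le\Gamma$ and $Hx\le k\Gamma$. Lemma B.3 therefore yields
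$$
\sum_{t\le T}\big(J(\pi)-J(\pi_t)\big)\le80\,\eta\,e^{3k+2}\big(\log|\Pi|+5k\Gamma\big).
$$
Since $k\le4e^{k/4}$, this proves (3).

By (7) and $q_1\ge\widetilde Q_1$, we also have $J(\pi^\star)\le\mathbb E_tv_1+3k/\eta$. Lemma B.3 for the null bettor gives
$$
\mathrm{Reg}(T)\le(3k+1)T/\eta+80e\,\eta\,(\log2+4k\Gamma),
$$
which proves (4). The total failure probability is at most $4e^{-x}$.

The algorithm does not depend on $x$, and $e^{4x/\Lambda}\le e^{x/2}$. Integrating the tail bounds over $x$ gives the bounds in expectation. ∎

**Lemma B.7 (Suboptimality of a Gibbs policy).** For every bounded $f$,
$$
J(\pi^\star)-J(\pi_f)\le\frac1\eta\log\mathbb E^{\pi_f}\exp\!\big(\eta(\mathcal E_f-\mathbb E^{\pi_f}\mathcal E_f)\big).
$$
If $|\mathcal E_f|\le H\zeta$, the right side is at most $\varphi(\eta H\zeta)/\eta$.

*Proof.* Let $P^\pi$ be the trajectory law of $\pi$. We have $\eta^{-1}\log(\pi_{f,h}/\pi_{\mathrm{ref},h})=f_h-V_h(f_h;\cdot)$. Telescoping gives, for every policy $\pi$,
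$$
J(\pi)=\mathbb E\,V_1(f_1;s_1)+\mathbb E^\pi\mathcal E_f-\eta^{-1}\mathrm{KL}(P^\pi\|P^{\pi_f}).\tag{8}
$$
Subtract the case $\pi=\pi_f$ and apply the Gibbs variational principle. This proves the first claim.

For the second claim, put $y=\eta H\zeta$ and write $\eta\,\mathbb E^{\pi_f}\mathcal E_f=(2u-1)y$ with $u\in[0,1]$. Convexity gives $\mathbb E^{\pi_f}e^{\eta\mathcal E_f}\le(1-u)e^{-y}+ue^y$. Now use the definition of $\varphi$. ∎

**Proof of Corollary 5.2.** We have $\log|\Pi|\le H\log N\le\Gamma$. The sequence $f^\circ$ from Lemma B.5 satisfies $|\mathcal E_{f^\circ}|\le H\zeta$. Combine (3) with Lemma B.7. ∎

**Lemma B.8.** If $\mathcal R_h$ lies in a vector space of dimension $p$, then $d(\mathcal R_h,n)\le2p\log(1+n)$. In particular, this holds with $p=N$.

*Proof.* By John's theorem, the span of $\mathcal R_h$ has a Euclidean norm with $\|g\|_\infty\le|g|\le\sqrt p\,\|g\|_\infty$. In orthonormal coordinates, $g(s,a)=\langle w,\phi(s,a)\rangle$ with $|\phi|\le1$. Differences of class members have $|w|^2\le p$.

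Hence the $i$-th squared uncertainty is at most $\min\{1,\phi_i^\top\Sigma_{i-1}^{-1}\phi_i\}$, where $\Sigma_i=I/p+\sum_{l\le i}\phi_l\phi_l^\top$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds the sum of these terms by $2\log(\det\Sigma_n/\det\Sigma_0)\le2p\log(1+n)$. ∎

**Proof of Corollary 5.3.** For $\rho\le1$, each $\mathcal R_h$ contains a sup-norm $\rho$-net of size at most $(3/\rho)^p$. These nets satisfy Assumption 3.1 with error $\zeta+\rho$.

For the value classes, use the nets with $\rho=(\eta Hp)^{-2}$. Then we may take $\Lambda=O(p\iota)$, and by Lemma B.8 some $d=O(p\iota)$ satisfies (1). So $\kappa=O(1)$ and $\Gamma=O(H^2p^2\iota^3)$.

For $\Pi$, use the Gibbs policies of the nets with $\rho=1/(HT)$. Then $\log|\Pi|\le Hp\log(3HT)$. By Lemma B.7 and the Lipschitz property of $\varphi$, some policy in $\Pi$ has suboptimality at most $\varphi(\eta H\zeta)/\eta+2/T$. Apply (3) in expectation. ∎

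### B.4 Lower Bounds

All reference policies are uniform. We bound the average regret under a prior, which suffices.

Parts (a) and (b) use the following MDP. There is one initial state and there are $K$ actions. The first action $a$ becomes the state for the rest of the episode. Every step pays the deterministic reward $R(a)/H$. Then
$$
J(\pi^\star)=\frac1\eta\log\Big(\frac1K\sum_ae^{\eta R(a)}\Big),\qquad J(\pi)\le\mathbb E_{a\sim\pi_1}R(a)-\frac1\eta\mathrm{KL}(\pi_1\|\pi_{\mathrm{ref},1}).
$$

**Proof of Theorem 5.4(a).** Let $u$ attain the maximum in $\varphi(\eta H\zeta)$. Independently for each $a$, let $R(a)=\frac12+H\zeta$ with probability $u$, and $R(a)=\frac12-H\zeta$ otherwise. Call the mean $\bar R$. The classes $\mathcal R_h=\{B_h/2\}$ satisfy Assumption 3.1.

As $K\to\infty$, the law of large numbers gives $\mathbb EJ(\pi^\star)\to\bar R+\varphi(\eta H\zeta)/\eta$. At any time, at most $T$ values of $R$ have been observed, and the others have posterior mean $\bar R$. By the Gibbs variational principle,
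$$
\mathbb EJ(\pi_t)\le\frac1\eta\log\big(e^{\eta\bar R}+Te^\eta/K\big)\longrightarrow\bar R .
$$
Take $K$ large enough. ∎

**Proof of Theorem 5.4(b).** Put $K=8T$, $\nu=2\sqrt{\log K/p}$ and $\Delta=H\zeta/\nu$. The hypotheses say that $2\log K/\eta\le\Delta\le1/2$.

There are unit vectors $\phi_1,\dots,\phi_K\in\mathbb R^p$ whose pairwise inner products are at most $\nu$ in absolute value. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $K(K-1)e^{-p\nu^2/2}<1$.

Draw $a^\star$ uniformly and let $R(a)=\frac12+\Delta\mathbf 1\{a=a^\star\}$. Let $\mathcal R_h$ consist of the following functions of the first action:
$$
a\mapsto\frac{B_h}2+\frac\Delta H\sum_{l=h}^H\langle\phi_{i_l},\phi_a\rangle,\qquad i_h,\dots,i_H\in[K].
$$
They take values in $[0,B_h]$. The backup of a member of $\mathcal R_{h+1}$ adds $R(a)/H$ to it. Choosing $i_h=a^\star$ matches this to within $\Delta\nu/H=\zeta$. So Assumption 3.1 holds.

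We have $J(\pi^\star)\ge\frac12+\Delta-\frac{\log K}\eta\ge\frac12+\frac\Delta2$. Until $a^\star$ is tried, the observations do not depend on it. So it is the first action of episode $t$ with probability at most $t/K\le1/8$. Thus $\mathbb EJ(\pi_t)\le\frac12+\frac\Delta8$, and the regret is at least $3\Delta T/8$. ∎

**Proof of Theorem 5.4(c).** There are two actions. The states are *wait*, *good*, *bad*, and $p'=\lfloor p/2\rfloor-3$ decision states. Let $\mathcal R_h$ contain all $[0,B_h]$-valued functions. Then the dimension is at most $p$, and $\zeta=0$.

Independently of the actions, the process stays in *wait* until it enters a decision state at some stage $h\le\lceil H/2\rceil$. The pair $y$ formed by that stage and state is uniform over its $n=p'\lceil H/2\rceil$ values. Note that $Hp/18\le n\le Hp$.

At $y$, action $0$ leads to *good* with probability $\frac12$, and action $1$ does so with probability $\frac12+u_y$. Otherwise the next state is *bad*. Both of these states are absorbing. The only reward is $1/H$ per step in *good* during the last $\lfloor H/2\rfloor$ steps. It totals $\beta\in[\frac13,\frac12]$.

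Draw the $u_y$ independently from the squared-cosine density on $[-\frac1{4\eta},\frac1{4\eta}]$. Its Fisher information is at most $160\eta^2$. At $y$, the optimal policy takes action $1$ with probability $\chi(u_y)=1/(1+e^{-\eta\beta u_y})$, and $\chi'\ge\eta/15$ on the support.

After each episode, reveal the outcomes of both actions. This can only help the learner. The episodes are then i.i.d., and each carries Fisher information at most $6/n$ about $u_y$.

The van Trees inequality (Gill and Levit, 1995) says that any estimator of $\chi(u_y)$ has Bayes squared error at least $(\mathbb E\chi')^2$ divided by the sum of the prior's and the data's expected Fisher information. Apply it, given the other parameters, to the learner's probability of action $1$ at $y$. By (8) with $f=Q^\star$ and Pinsker's inequality,
$$
\mathbb E\big[J(\pi^\star)-J(\pi_t)\big]\ge\frac2\eta\cdot\frac{(\eta/15)^2}{6(t-1)/n+160\eta^2}.
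$$
Summing over $t$ gives at least $c\,\eta n\log\big(1+T/(27\eta^2n)\big)$. Since $n=\Theta(Hp)$, the claim follows after adjusting $c$. ∎
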